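\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\push}{\mathord{\downarrow}}
\newcommand{\pop}{\mathord{\uparrow}}
\newcommand{\EF}{\mathsf{EF}}

\begin{document}

\title[A dichotomy for CTL$^*$ model-checking of multi-pushdown automata]
{A Dichotomy for CTL$^*$ Model-Checking of Multi-Pushdown Automata
under Hereditary MSO-Definable Disciplines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study branching-time properties of multi-pushdown automata whose runs obey a
stack discipline, such as a bound on contexts, phases or scope, or an order on
the stacks. For disciplines that are MSO-definable and hereditary (closed under
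erasing operations, a pop together with its push), we determine exactly when
CTL$^*$ model-checking is decidable. The runs must have bounded tree-width, and
they must not contain arbitrarily large \emph{zippers}: two groups of symbols
that are pushed one group after the other and then popped in alternation. If
both conditions hold, the configurations satisfying a CTL$^*$ formula form an
effectively recognizable set. If either fails, one fixed formula of the logic EF
is undecidable. We also give a two-stack discipline that meets both conditions
and for which reachability games, and hence the modal $\mu$-calculus, are
undecidable.
\end{abstract}

\maketitle

\section*{Introduction}

A concurrent program whose threads call recursive procedures and share a finite
memory can be modelled by an automaton with one stack per thread. Two stacks
already simulate a Turing machine. Algorithms for such programs therefore
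explore only the runs that obey some restriction on the use of the stacks. We
call such a restriction a \emph{discipline}.

Many disciplines have been proposed. Qadeer and Rehof \cite{QR05} bound the
number of contexts, in each of which a single stack is used. La Torre,
Madhusudan and Parlato \cite{LMP07} bound the number of phases, in each of which
a single stack is popped. La Torre and Napoli \cite{LN11} bound the scope, that
is, the number of contexts of a stack between a push and its pop. The ordered
discipline \cite{BCCC96} allows pops only from the first non-empty stack. For
this last discipline, Atig \cite{Ati12} showed that backward reachability
preserves recognizable sets of configurations, and derived a global
model-checking algorithm for linear time. He asked whether the approach extends
to CTL and CTL$^*$.

For reachability, these decidability results have a common explanation.
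Madhusudan and Parlato \cite{MP11} view a run as a graph in which each push is
joined to its pop. They show that it suffices for these graphs to be definable
in monadic second-order logic (MSO) and to have bounded tree-width. We know of
no comparable criterion for branching time. A branching formula compares
different continuations of the same past, and the tree-width of single runs does
not account for this.

In this paper, we give an exact criterion for all MSO-definable disciplines that
are \emph{hereditary}, meaning that an allowed run stays allowed when operations
are erased. The four disciplines above are of this kind. The criterion involves
one new obstruction, the \emph{zipper}
\[
  \push_i^{\,m}\;\push_j^{\,m}\;(\pop_i\,\pop_j)^m ,
\]
which fills stack $i$, then fills stack $j$, and then empties the two in
alternation. We prove that, under a hereditary MSO-definable discipline,
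\emph{CTL$^*$ model-checking is decidable if and only if the discipline has
bounded tree-width and does not contain arbitrarily large zippers}
(Theorem~\ref{thm:main}). In the decidable case we solve the global problem: the
set of configurations satisfying a formula is effectively recognizable. In the
other case a single formula of EF is undecidable. So EF, CTL and CTL$^*$ have
the same frontier. It differs from the frontier for reachability, since all
zippers have tree-width at most $4$.

The main step is a structural property of runs with bounded tree-width and
bounded zippers. At any moment of such a run, the whole future can be
\emph{folded} onto the past, in such a way that only boundedly many future edges
pass over any point of the past. A formula evaluated on the past can then guess
the future piece by piece. It follows that the prefixes of an MSO-definable set
of such runs, finite or infinite, again form an MSO-definable set. This takes
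the role that the computation of predecessors has in \cite{Ati12}, and it
eliminates path quantifiers one at a time.

One might expect the same two conditions to make games decidable. They do not.
We construct two-stack reachability games that are undecidable although the
tree-width and the zippers of their plays are bounded by absolute constants.
Hence there is a discipline with decidable CTL$^*$ and undecidable
$\mu$-calculus, and our positive result cannot be obtained by solving parity
games under the same discipline.

\medskip
\noindent
{\bf Related works:}
Earlier branching-time results concern particular disciplines. Seth solved
parity games \cite{Set09} and global reachability \cite{Set10} for bounded
phases. Atig, Bouajjani, Narayan Kumar and Saivasan \cite{ABKS12} showed that
the cost of model-checking EF is non-elementary in the number of contexts; our
procedure is non-elementary too. Clemente, Parys, Salvati and Walukiewicz
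\cite{CPSW15} proved that alternating backward reachability preserves
recognizability for ordered systems. Their encoding into Krivine machines makes
parity games decidable. Thus the decidability of CTL$^*$ for bounded phases and
for ordered stacks is not new. Our contribution is the characterization, a
global algorithm for every discipline that meets it, and the separation from
games.

The tree-width approach was developed further in
\cite{CGK12,LP12,ABSSZ25}. By Seese's theorem \cite{See91}, bounded tree-width
is necessary for deciding all MSO properties of runs. We need this necessity for
formulas over control states, and we include a direct proof. The layered
structure used in that proof resembles the path-of-sets systems of Chekuri and
Chuzhoy \cite{CC16}, and its rounding step is a version of Knuth's two-way
rounding \cite{Knu95}.

\section{Preliminaries}

In this section, we fix our notation and state the classical results that we
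use.

\medskip
\noindent
{\bf Integers:}
We write $[i,j]$, $]i,j]$, $[i,j[$ and $]i,j[$ for intervals of integers. A
finite family of intervals with no $h$ pairwise disjoint members can be pierced
by fewer than $h$ points. If no point lies in more than $h$ members, the family
can be coloured with $h$ colours so that intervals of the same colour are
disjoint.

\medskip
\noindent
{\bf Graphs:}
Graphs may have parallel edges. For a set $S$ of vertices, $\partial S$ is the
set of edges with exactly one end in $S$. A \emph{carving} of a finite graph is
a binary tree of sets of vertices. Its root is the set of all vertices, its
leaves are singletons, and each inner node is the disjoint union of its two
children.

\begin{fact}[see \cite{Bie90}]\label{f:carving}
A finite graph of degree at most $3$ and tree-width at most $k$ has a carving in
which every node $S$ satisfies $|\partial S|\le 3(k+1)$.
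\end{fact}

\begin{fact}[see \cite{HW17}]\label{f:linked}
For every $p$, each finite graph of sufficiently large tree-width has a set $W$
of $p$ vertices that is \emph{well-linked}: any two disjoint subsets of $W$ of
the same size $s$ are joined by $s$ vertex-disjoint paths.
\end{fact}

\medskip
\noindent
{\bf Monadic second-order logic:}
Structures are finite or countable, and have finitely many unary and binary
relations. Their tree-width is that of the underlying graph.

\begin{fact}[\cite{Tho89,Cou89}]\label{f:sat}
A structure has tree-width at most $k$ if all its finite substructures do. Given
$k$ and an MSO sentence, it is decidable whether the sentence has a model of
tree-width at most $k$.
\end{fact}

Let $I$ be a structure and let $(A_b)_{b\in I}$ be non-empty structures. The
\emph{generalized sum} $\sum_{b\in I}A_b$ is the disjoint union of the $A_b$,
expanded by the relation ``in the same summand'' and by the relations of $I$,
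which are applied to elements through their indices.

\begin{fact}[\cite{She75}, see \cite{BCL08}]\label{f:sum}
From an MSO sentence $\varphi$ one can compute MSO sentences
$\chi_1,\dots,\chi_s$ and an MSO formula $\psi$ such that, for every generalized
sum, $\sum_{b\in I}A_b\models\varphi$ if and only if
$I\models\psi(X_1,\dots,X_s)$, where $X_j=\{b\mid A_b\models\chi_j\}$.
\end{fact}

\section{Multi-pushdown automata and disciplines}

In this section, we define the model-checking problem under a discipline and
state our main theorem. The number $n$ of stacks is arbitrary but fixed.

\subsection{Behaviours and disciplines}
The \emph{operations} are an internal operation and, for each $i\in[1,n]$, the
push $\push_i$ and the pop $\pop_i$. A \emph{behaviour} is a finite or infinite
word of operations in which no prefix has more $\pop_i$ than $\push_i$. Each pop
is matched with the latest unmatched push on its stack, and the resulting pair
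of positions is an \emph{arch}. A push that is never matched is \emph{pending}.
Two arches $(x,y)$ and $(x',y')$ \emph{cross} if $x<x'<y<y'$. Arches of the same
stack do not cross.

The \emph{graph} of a behaviour has the positions $1,2,\dots$ as vertices. Its
edges are the arches and the \emph{line edges} $\{x,x+1\}$, so its degree is at
most $3$. A \emph{labelled behaviour} is a word over a finite alphabet whose
letters carry operations that form a behaviour. We regard it as a structure with
a unary relation for each letter, the successor relation and the arch relation.
Labelled behaviours are MSO-definable among all structures, and so is the order
of their positions.

\begin{defi}[Disciplines]
A \emph{discipline} is a non-empty prefix-closed set $\m D$ of finite
behaviours. It is \emph{hereditary} if it is closed under erasing an internal
operation, a pending push, or the two ends of an arch.
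\end{defi}

\subsection{Multi-pushdown automata}

\begin{defi}[Multi-pushdown automata]
A \emph{multi-pushdown automaton} (MPA) is a tuple
$\m M=(Q,\Gamma,\Delta,q_0)$. Here $Q$ is a finite set of states, each labelled
by a set of atomic propositions, $\Gamma$ is a finite stack alphabet, and
$q_0\in Q$. The set $\Delta$ consists of transitions $(q,o,\gamma,q')$, where
$o$ is an operation and $\gamma$ is the symbol pushed or popped, if any.
\end{defi}

A \emph{configuration} is a tuple $c=(q,w_1,\dots,w_n)\in Q\times(\Gamma^*)^n$,
with the top of each stack on the left. A set of configurations is
\emph{recognizable} if it is a finite union of sets
$\{q\}\times L_1\times\dots\times L_n$ with all $L_i$ regular. This agrees with
the notion used in \cite{Ati12}.

Let $\mathit{load}(c)$ be the word of letters $(\push_i,\gamma)$ that pushes
$w_1$, then $w_2$, and so on. A \emph{computation} from $c$ is a finite or
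infinite word $q\cdot\mathit{load}(c)\cdot\tau$, where $\tau$ is a sequence of
transitions that can be executed from $c$. We view it as a labelled behaviour in
which the header $q$ is internal. It is a \emph{$\m D$-computation} if, with the
header omitted, all finite prefixes of its behaviour belong to $\m D$.

Suppose that $q\cdot\mathit{load}(c)$ is a $\m D$-computation. The finite
$\m D$-computations from $c$ then form a tree, in which each node carries the
propositions of its current state. We evaluate CTL$^*$ on this tree, with path
quantifiers ranging over maximal paths. We say that $c$ \emph{satisfies $\alpha$
under $\m D$} if the tree exists and its root satisfies $\alpha$. The
\emph{model-checking problem under $\m D$} asks, given $\m M$ and $\alpha$,
whether $(q_0,\epsilon,\dots,\epsilon)$ satisfies $\alpha$. The \emph{global}
problem asks for the set of all configurations that satisfy $\alpha$. For
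ordered stacks and for bounded phases, the loading prefix costs nothing, and
these are the usual definitions.

\subsection{Tame disciplines}

\begin{defi}[Zippers and tameness]
A \emph{zipper of size $m$} in a behaviour consists of positions $b<t$ and
arches $(x_1,y_1),\dots,(x_{2m},y_{2m})$ such that
\[
  x_j\le b \text{ for odd } j,\qquad
  b<x_j\le t \text{ for even } j,\qquad
  t<y_1<y_2<\dots<y_{2m}.
\]
For $k,m\ge1$, a behaviour is \emph{$(k,m)$-tame} if its finite prefixes have
tree-width at most $k$ and contain no zipper of size $m$. A discipline is
$(k,m)$-tame if all its members are, and \emph{tame} if this holds for some $k$
and $m$.
\end{defi}

\begin{thm}\label{thm:main}
For a hereditary MSO-definable discipline $\m D$, the following are equivalent:
\begin{enumerate}[\rm(1)]
\item $\m D$ is tame.
\item CTL$^*$ model-checking under $\m D$ is decidable.
\item Model-checking the fixed formula
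$\alpha_0=\EF(p\wedge\EF f_1\wedge\EF f_2)$ under $\m D$ is decidable.
\end{enumerate}
In this case, the set of configurations of an MPA that satisfy a CTL$^*$ formula
under $\m D$ is effectively recognizable.
\end{thm}

The implication from (1) to (2) and the last assertion follow from
Theorem~\ref{thm:global}, which does not use heredity. The implication from (2)
to (3) is trivial. The implication from (3) to (1) follows from
Theorems~\ref{thm:zip} and~\ref{thm:tw}, which do not use definability.

In a hereditary discipline, zippers can be brought into the simple form shown in
the introduction.

\begin{lem}\label{lem:pure}
Let $\m D$ be hereditary and have zippers of every size. Then there are stacks
$i\ne j$ such that $\m D$ contains $\push_i^{\,p}\push_j^{\,q}w$ for all $p,q$
and every shuffle $w$ of $\pop_i^{\,p}$ and $\pop_j^{\,q}$.
\end{lem}

\begin{proof}
In a zipper, the arches numbered $2h-1$ and $2h$ cross, so they belong to
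different stacks. Keep the values of $h$ that give the most frequent ordered
pair of stacks, and erase all other positions. Hence, for some $i\neq j$, the
word $\push_i^{\,m}\push_j^{\,m}(\pop_i\pop_j)^m$ is in $\m D$ for arbitrarily
large $m$. If $m\ge p+q$, erasing further arches gives
$\push_i^{\,p}\push_j^{\,q}w$.
\end{proof}

The ordered, context-bounded, phase-bounded and scope-bounded disciplines are
hereditary and MSO-definable, and have bounded tree-width
\cite{MP11,CGK12,LP12}. Each of them forbids
$\push_i^{\,m}\push_j^{\,m}(\pop_i\pop_j)^m$ for large $m$. By
Lemma~\ref{lem:pure}, they are all tame.

\section{Computing the set of prefixes for tame behaviours}

In this section, we show that existential quantification over tame futures
preserves MSO-definability.

\begin{thm}\label{thm:prefix}
Let $\varphi$ be an MSO sentence whose models are finite or infinite
$(k,m)$-tame labelled behaviours. From $\varphi$, $k$ and $m$, one can construct
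an MSO sentence that defines the set of non-empty finite prefixes of the models
of $\varphi$.
\end{thm}

The proof has three steps. We first bound the number of connections that the
future can create between two periods of the past. We then fold the future onto
the past. Finally, we describe the folded future by a formula. When a position
$t$ is fixed, a \emph{future edge} is an edge with at least one end greater than
$t$.

\subsection{Separating two periods of the past}

\begin{lem}\label{lem:sep}
There is a computable $\kappa=\kappa(k,m)$ with the following property. In a
finite $(k,m)$-tame behaviour, for any positions $b<t$, there are at most
$\kappa$ edge-disjoint paths from $[1,b]$ to $]b,t]$ that use only future edges.
\end{lem}

\begin{proof}
Let $N$ be the length of the behaviour, and consider a family of such paths.
Passing to subpaths, we may assume that their inner vertices lie in $]t,N]$.
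Each path has at least one inner vertex. Discard the path that uses the line
edge $\{t,t+1\}$, if there is one. The remaining $M$ paths begin and end with
arches. They are vertex-disjoint, because the degree is at most $3$ and each
position lies on at most one arch.

A \emph{link} is a subset of $]t,N]$ that contains all inner vertices of one of
these paths. Its maximal intervals are its \emph{blocks}. An \emph{$r$-link} is
a link with at most $r$ blocks. We show that bounded tree-width produces many
disjoint links with few blocks, and that such links produce a zipper.

\medskip
\noindent
{\bf Claim 1.} \emph{Let $w=3(k+1)$. If $M\ge 3w2^g$, there are $g$ pairwise
disjoint $(w+1)$-links.}

Take a carving as in Fact~\ref{f:carving}, and let $a(S)$ be the number of paths
contained in $S$. If $S$ has children $S'$ and $S''$, then
$a(S)\le a(S')+a(S'')+w$. Descend from the root, always to a child with the
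larger value of $a$, and let $S_0$ be the leaf reached. Then $a(S_0)=0$. Let
$S_{j+1}$ be the lowest node of this branch with $a(S_{j+1})>a(S_j)+w$. Its
child on the branch has value at most $a(S_j)+w$, so
$a(S_{j+1})\le 2a(S_j)+3w$. Hence $a(S_j)\le 3w(2^j-1)$, and the sets
$S_0\subset\dots\subset S_g$ exist.

At most $w$ paths meet $S_j$ without being contained in it. Therefore
$S_{j+1}\setminus S_j$ contains a whole path. At most $2w$ line edges leave this
set, so it is a union of at most $w+1$ intervals. Its intersection with $]t,N]$
is a $(w+1)$-link. This proves Claim 1.

\medskip
\noindent
{\bf Claim 2.} \emph{For each $r$ there is a number $g(r)$, computable from $r$
and $m$, such that every family of pairwise disjoint $r$-links has fewer than
$g(r)$ members.}

The proof is by induction on $r$.

\smallskip
\noindent
{\bf Basis.} Links are non-empty, so we can take $g(0)=1$.

\smallskip
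\noindent
{\bf Step.} Let $r\ge1$, and put
\[
  h=(2r+1)\,g(r-1),\qquad g(r)=g(r-1)+2m(r+2)^3(2h)^{r-1}.
\]
Suppose that there are $g(r)$ pairwise disjoint $r$-links. Discard those with
fewer than $r$ blocks; there are fewer than $g(r-1)$ of them. Write
$T^1<\dots<T^r$ for the blocks of a remaining link $T$. For $s<r$, the
\emph{$s$-span} of $T$ is the least interval containing $T^s\cup T^{s+1}$.

We first check that no $h$ of these links have pairwise disjoint $s$-spans.
Suppose that there are $h$ such links. Say that two of them conflict if one
meets the $s$-span of the other. A block that meets the $s$-span of another link
$T$ lies between $T^s$ and $T^{s+1}$, and so it meets no other $s$-span. There
are thus at most $rh$ conflicts. By Tur\'an's theorem, some
$h/(2r+1)=g(r-1)$ of the links are free of conflicts with one another. Adding to
each of them its $s$-span gives $g(r-1)$ pairwise disjoint $(r-1)$-links,
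contrary to the induction hypothesis.

Consequently, among any $p\ge2h$ of our links, at least $p/h$ have a common
point $c_s$ in their $s$-spans. At most one link contains $c_s$. So at least
$p/(2h)$ links satisfy $T^s<c_s<T^{s+1}$. Apply this for $s=1,\dots,r-1$ in
turn, and put $c_0=t$ and $c_r=N+1$. We are left with at least $2m(r+2)^3$
links, all of which satisfy
\[
  T^s\subseteq I_s:=\;]c_{s-1},c_s[ \qquad\text{for } s\in[1,r].
\]
Put also $I_{-1}=[1,b]$ and $I_0=\;]b,t]$.

The path of a link $T$ visits these intervals, and thereby describes a walk from
$-1$ to $0$ on their indices. This walk never steps directly between $-1$ and
$0$. Each of its steps uses an arch, since distinct blocks of $T$ are not
adjacent and the path begins and ends with arches. Extract a simple path from
the walk. Its largest index $s$ is positive, and its two neighbours on the
simple path are distinct indices $s'<s''<s$. Thus $T^s$ contains the pop of an
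arch pushed in $I_{s'}$ and the pop of an arch pushed in $I_{s''}$.

Some $2m$ links have the same triple $(s',s'',s)$. Order them by their blocks
$T^s$, which are disjoint intervals. Take the arch from $I_{s'}$ in the
odd-numbered links, and the arch from $I_{s''}$ in the even-numbered ones. These
arches form a zipper of size $m$, a contradiction. This proves Claim 2.

\medskip
The two claims give $M<3w2^{g(w+1)}$, so we can take $\kappa=3w2^{g(w+1)}$.
\end{proof}

\subsection{Folding the future onto the past}

\begin{lem}\label{lem:fold}
Let $t$ be a position of a finite or infinite $(k,m)$-tame behaviour. There is a
map $\pi$ from the positions to $[1,t]$, equal to the identity on $[1,t]$, such
that for every $b<t$ at most $\kappa$ future edges have exactly one end in
$\pi^{-1}([1,b])$.
\end{lem}

\begin{proof}
Suppose first that the behaviour is finite. Let $d(Z)$ be the number of future
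edges in $\partial Z$. For $b<t$, choose $Z_b$ among the sets $Z$ with
$Z\cap[1,t]=[1,b]$ so that $d(Z_b)$ is minimal and, subject to this, $|Z_b|$ is
minimal. By Lemma~\ref{lem:sep} and Menger's theorem, $d(Z_b)\le\kappa$.

Let $b<b'<t$. The set $Z_b\cap Z_{b'}$ is a candidate for $b$, the set
$Z_b\cup Z_{b'}$ is a candidate for $b'$, and
\[
  d(Z_b\cap Z_{b'})+d(Z_b\cup Z_{b'})\le d(Z_b)+d(Z_{b'}).
\]
Hence $d(Z_b\cap Z_{b'})=d(Z_b)$, and so $Z_b\subseteq Z_{b'}$. Let $Z_t$ be the
set of all positions and put $\pi(x)=\min\{b\mid x\in Z_b\}$. Then
$\pi^{-1}([1,b])=Z_b$, as required.

A map with the stated property keeps it when restricted to a shorter prefix of
length at least $t$. The infinite case therefore follows from K\"onig's lemma.
\end{proof}

\subsection{Constructing the formula}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
Let $u$ be a prefix, of length $t\ge1$, of a model $v$ of $\varphi$, and let
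$\pi$ be given by Lemma~\ref{lem:fold}. We encode $v$ as a generalized sum
indexed by $u$. Let $A_b$ be the substructure of $v$ induced by $\pi^{-1}(b)$,
in which the element $b$ is marked as the \emph{anchor}. By Fact~\ref{f:sat},
$A_b$ has tree-width at most $k$.

The index structure $u$ records the edges between anchors, and the summands
record the edges inside the fibres of $\pi$. Every other edge is a future edge
that joins some $A_b$ to some $A_{b'}$ with $b<b'$. Associate with it the
interval $[b,b'[$. No point lies in more than $\kappa$ of these intervals.
Colour them with $\kappa$ colours so that intervals of the same colour are
disjoint. For an edge of colour $c$, mark its end in $A_b$ with a predicate
$\mathit{Open}_{c,\theta}$, where $\theta$ gives the relation and the direction
of the edge. Mark its end in $A_{b'}$ with $\mathit{Close}_c$. Then $A_{b'}$ is
the first summand after $A_b$ in which $\mathit{Close}_c$ occurs, and it occurs
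there exactly once.

Now let $u$ be any non-empty finite labelled behaviour, and let
$S=\sum_{b\in u}A_b$ be any sum over this signature with one anchor in each
summand. Define a structure $\mathit{dec}(S)$ on the same elements. The anchors
take their letters and their mutual edges from $u$. The other elements take
their letters from the summands. The edges with an end that is not an anchor are
those inside the summands, together with those obtained by pairing each
$\mathit{Open}_{c,\theta}$ with $\mathit{Close}_c$ as above. All this is
MSO-definable in $S$. So there is a sentence $\varphi'$ stating that:
\begin{itemize}
\item each summand has exactly one anchor,
\item $\mathit{dec}(S)$ is a labelled behaviour satisfying $\varphi$, and
\item the anchors form an initial segment of $\mathit{dec}(S)$.
\end{itemize}
If $S\models\varphi'$, then $u$ is a prefix of a model of $\varphi$. Conversely,
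if $u$ is such a prefix, the encoding above gives a sum satisfying $\varphi'$
whose summands have tree-width at most $k$.

Apply Fact~\ref{f:sum} to $\varphi'$ to obtain $\chi_1,\dots,\chi_s$ and $\psi$.
By Fact~\ref{f:sat}, we can compute the set $R\subseteq\{0,1\}^s$ of truth
values that $(\chi_1,\dots,\chi_s)$ takes on non-empty structures of tree-width
at most $k$. The summands can be chosen independently of one another. Hence $u$
is a prefix of a model of $\varphi$ if and only if it satisfies
\[
  \exists X_1\dots\exists X_s\;\Big(\psi(X_1,\dots,X_s)\;\wedge\;
  \forall x\;\big(X_1(x),\dots,X_s(x)\big)\in R\Big). \qedhere
\]
\end{proof}

\section{Branching-time global model checking}

In this section, we use Theorem~\ref{thm:prefix} to eliminate path quantifiers.

\begin{thm}\label{thm:global}
Let $\m D$ be an MSO-definable $(k,m)$-tame discipline. Given a sentence
defining $\m D$, the numbers $k$ and $m$, an MPA $\m M$ and a CTL$^*$ formula
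$\alpha$, one can construct:
\begin{enumerate}[\rm(1)]
\item an MSO sentence $\widehat\alpha$ that holds on a finite $\m D$-computation
$u$ if and only if $\alpha$ holds at the node $u$;
\item finite automata recognizing the set of configurations that satisfy
$\alpha$ under $\m D$.
\end{enumerate}
\end{thm}

\begin{proof}
A prefix is an induced substructure. So ``the prefix ending at $x$ satisfies
$\chi$'' is expressed by relativizing the quantifiers of $\chi$. It follows that
the $\m D$-computations of $\m M$, finite or infinite, form an MSO-definable
set. They are $(k,m)$-tame, since the header only adds a pendant vertex.

We use Theorem~\ref{thm:prefix} in the following form. Let $\varphi(x)$ be an
MSO formula. Then one can construct a sentence that holds on $u$ if and only if
some $\m D$-computation extending $u$ satisfies $\varphi(|u|)$. To see this,
encode $x$ by an additional bit in the alphabet, apply the theorem, and
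interpret the bit as marking the last position. In particular, ``$u$ has a
proper extension'' is definable. Therefore the maximal $\m D$-computations form
an MSO-definable set.

We prove (1) by induction on $\alpha$. Propositions and Boolean connectives are
immediate. Let $\alpha=\mathsf E\beta$, where $\beta$ is a linear-time formula
over state formulas $\alpha_1,\dots,\alpha_r$. Translate $\beta$ into a
first-order formula with one free position $x$. In it, replace each atom
$\alpha_j(y)$ by the relativization of $\widehat{\alpha_j}$ to the prefix ending
at $y$. Conjoin the statement that the computation is maximal. The preceding
paragraph, applied to the resulting formula, gives $\widehat\alpha$.

For (2), observe that the words $q\cdot\mathit{load}(c)$ have no arches. By
B\"uchi's theorem, those that are $\m D$-computations and satisfy
$\widehat\alpha$ form an effectively regular language. Distinguish the states
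that an automaton for this language reaches between the stacks, and reverse the
$n$ factors. This writes the required set as a finite union of products of
regular languages.
\end{proof}

The proof is unchanged if $\beta$ is any MSO formula over state formulas. Path
properties may therefore refer to the past, and to matching calls and returns.
The proof also allows transitions that test a stack for emptiness, since this is
an MSO property of the prefix. We obtain the extension asked for in
\cite{Ati12}.

\begin{cor}
For an ordered multi-pushdown automaton, the set of configurations that satisfy
a given CTL$^*$ formula is effectively recognizable.
\end{cor}

\begin{proof}
Split each transition of \cite{Ati12} into a first step, which makes its
emptiness tests and its pop, and a sequence of pushes, which are always enabled.
Relativize the temporal operators to the original states. Then apply
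Theorem~\ref{thm:global} to the ordered discipline.
\end{proof}

\section{Undecidability for hereditary disciplines that are not tame}

In this section, we show that each of the two conditions in the definition of
tameness is necessary.

\subsection{Unbounded zippers}\label{sec:zip}

We use Post's correspondence problem in the following form. Let $A$ be an
alphabet, let $B=(A\cup\{\epsilon\})^2$, and let $\eta_1,\eta_2:B^*\to A^*$ be
the two projections. Given a regular language $R\subseteq B^+$, it is
undecidable whether
\begin{equation}\label{eq:pcp}
  \eta_1(x)=y=\eta_2(x)\quad\text{for some } x\in R \text{ and } y\in A^+.
\end{equation}
Indeed, write each pair of non-empty words of a Post instance as one word over
$B$, and let $R$ consist of the non-empty products of these words.

\begin{thm}\label{thm:zip}
If a hereditary discipline $\m D$ has zippers of every size, then model-checking
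$\alpha_0$ under $\m D$ is undecidable.
\end{thm}

\begin{proof}
Let $i$ and $j$ be given by Lemma~\ref{lem:pure}. The automaton pushes some
$x\in R$ on stack $i$, and then some $y\in A^+$ on stack $j$. It flags the
bottom symbol of each stack, and its last push enters a state labelled $p$. From
this state it can start, for either $h\in\{1,2\}$, the following loop: pop a
letter $a$ from stack $i$ and, if $\eta_h(a)\ne\epsilon$, pop the letter
$\eta_h(a)$ from stack $j$. If both stacks are empty at the end of an iteration,
the state reached is labelled $f_h$.

By Lemma~\ref{lem:pure}, all these computations obey $\m D$. So $\EF f_h$ holds
at a node labelled $p$ if and only if $\eta_h(x)=y$. Hence $\alpha_0$ expresses
\eqref{eq:pcp}.
\end{proof}

The behaviours of Lemma~\ref{lem:pure} have tree-width at most $4$. To see this,
sweep the pops forwards and the two groups of pushes backwards, keeping the
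first $\push_j$ in every bag. Thus a bound on tree-width alone does not make EF
decidable.

\subsection{Unbounded tree-width}

\begin{thm}\label{thm:tw}
If a discipline $\m D$ has unbounded tree-width, then model-checking $\EF p$
under $\m D$ is undecidable. The same holds for $\alpha_0$.
\end{thm}

The second assertion follows from the first, by giving $p$, $f_1$ and $f_2$ the
same interpretation. To prove the first, we find in every behaviour of large
tree-width a layered structure that an MPA can check. We then represent an
integer register by the total flow between two consecutive layers.

\begin{defi}[Bands and corridors]
A \emph{band of length $L$} is a non-empty family of disjoint intervals of
positions, called \emph{zones}. Each zone is divided into $L$ non-empty
intervals, called \emph{cells}, which are numbered from $1$ to $L$ either from
left to right or from right to left. The \emph{layer} $V_l$ is the union of the
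cells numbered $l$. Two zones are \emph{$i$-tied} if, for every $l$, an arch of
stack $i$ joins their cells numbered $l$. We require that the ties connect all
the zones.

An edge between two positions of the band is \emph{short} if its ends lie in
equal or consecutive layers. A short edge is \emph{admissible} if it lies inside
one zone, or if it is an arch of stack $i$ between two $i$-tied zones. The band
is a \emph{$K$-corridor} if its admissible edges contain $K$ vertex-disjoint
paths from $V_1$ to $V_L$.
\end{defi}

Each layer is connected by admissible edges. A \emph{window} is an interval $J$
of layer numbers, and $V_J$ is the union of its layers. A band remains a band
when we restrict it to a window or merge consecutive layers.

\begin{lem}\label{lem:corridor}
For all $K\ge1$ and $L\ge2$, every finite behaviour of sufficiently large
tree-width contains a $K$-corridor of length $L$.
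\end{lem}

\begin{proof}
Take a large well-linked set $W$ by Fact~\ref{f:linked}, and let $W_0$ consist
of its first $2K$ positions. Call a band \emph{good} if it avoids $W_0$ and each
of its layers meets $W$. There is a good band with one zone and length
$|W|-2K$. A band with $K$ zones is a $K$-corridor, since its zones are disjoint
paths. It is therefore enough to prove the following statement and apply it at
most $K-1$ times.

\smallskip
\emph{For all $r$ and $L'$, a sufficiently long good band with $r$ zones yields
either a good band with $r+1$ zones and length $L'$, or a $K$-corridor of length
$L$.}
\smallskip

Say that $l\in J$ \emph{leaks} for the window $J$ if an arch joins $V_l$ to a
position outside $V_J$. Put $s=nr(r+1)(2K+1)(L'+1)$.

\medskip
\noindent
{\bf Case 1.} \emph{Some window $J$ has at least $s$ leaking numbers.}
Choose one arch for each of them. The complement of $V_J$ consists of at most
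$r+1$ intervals. So at least $(2K+1)(L'+1)$ of the chosen arches use the same
stack, and join the same zone to the same interval $G$ of the complement. These
arches do not cross, so their ends in $G$ are ordered monotonically by layer
number. Restrict the band to $J$, and merge layers so that each layer contains
an end of exactly one of these arches. Divide $G$ into cells in the same way.
Then $G$ is a new zone, tied to an old one. At most $2K$ layers now meet $W_0$,
so some window of length $L'$ gives a good band.

\medskip
\noindent
{\bf Case 2.} \emph{Every window has fewer than $s$ leaking numbers.}
Write $J'\Subset J$ if $J'$ is a subwindow of $J$ that contains neither end of
$J$ and no number leaking for $J$. In that case, every edge with an end in
$V_{J'}$ has its other end in $V_J$. Every window $J$ of length at least
$s(\lambda+1)+2$ contains some $J'\Subset J$ of length $\lambda$.

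Put $P=L^{2^{nr^2}}$ and $p=s(P+1)+2$. As the band is sufficiently long, there
are windows $J_p\Subset\dots\Subset J_1\Subset J_0$ with $|J_p|\ge2K$. Let $U_0$
be the complement of $V_{J_0}$, let $U_j=V_{J_{j-1}}\setminus V_{J_j}$ for
$j\in[1,p]$, and let $U_{p+1}=V_{J_p}$. Every edge of the behaviour joins equal
or consecutive sets $U_j$. For $j\in[1,p]$, the set $U_j$ has a non-empty lower
part and a non-empty upper part, formed by its layers below and above $J_j$.

The lower parts together make up a window $J^-$. By the choice of $p$, there is
a range of $P$ consecutive values $j\in[2,p-1]$ whose lower parts form a window
$J'\Subset J^-$. No edge joins one of these lower parts to an upper part.

Since $W$ is well-linked, there are $2K$ disjoint paths from $W\cap U_{p+1}$ to
$W_0\subseteq U_0$. Each has a subpath that crosses the chosen range and stays
within it. This subpath uses only lower parts or only upper parts. Keep the side
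that is used by at least $K$ subpaths, and take its parts as layers. We obtain a
band of length $P$ with three properties:
\begin{itemize}
\item all edges between its positions are short;
\item no line edge joins two different zones, because the new zones avoid the
ends of the old ones;
\item it contains $K$ disjoint paths from its first layer to its last layer.
\end{itemize}
These properties are preserved by restricting and by merging.

It remains to remove the arches between zones that are not tied. Consider in
turn each of the at most $nr^2$ choices of two distinct zones and a stack $i$.
If the current length is $\lambda^2$, divide the band into $\lambda$ windows of
length $\lambda$. If some window contains no arch of stack $i$ between the two
zones, restrict the band to it. Otherwise merge each window into one layer,
which makes the two zones $i$-tied. Either outcome persists in the later steps.
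In the end all edges inside the band are admissible, and the length is at least
$L$. Any window of length $L$ is then a $K$-corridor.
\end{proof}

An \emph{affine machine} is a finite directed graph with an initial and a final
node. Its edges, called \emph{instructions}, carry integer triples $(a,b,c)$
with $a,b\ge1$. A path from the initial node to the final node, with triples
$(a_l,b_l,c_l)_{l\in[1,L]}$, is \emph{successful} if there are integers
$x_0,\dots,x_L$ such that
\begin{equation}\label{eq:rec}
  x_0=x_L=0,\qquad a_lx_l=b_lx_{l-1}+c_l\quad\text{for } l\in[1,L].
\end{equation}
The existence of a successful path is undecidable, by Minsky's encoding of two
counters as $2^i3^j$ \cite{Min67}. For $\rho\in\{2,3\}$, an increment is
$(1,\rho,0)$ and a decrement is $(\rho,1,0)$. A zero test is $(\rho,1,-c)$
followed by $(1,\rho,c)$, for some $c\in[1,\rho-1]$. The path starts with
$(1,1,1)$, and it ends with $(1,1,-1)$ after both counters have been emptied. In
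particular, we may assume that $L\ge2$ for every such path.

Fix a path of the machine and a band of the same length $L$. Assign a number
$y(e)$ to each admissible edge. For $v\in V_l$, let $\mathit{up}(v)$ and
$\mathit{down}(v)$ be the sums of $y$ over the edges joining $v$ to $V_{l+1}$
and to $V_{l-1}$. Let $\mathit{out}(v)$ be the net flow out of $v$ along the
edges inside $V_l$, which we orient from left to right. Let $v_l$ be the
leftmost position of $V_l$. We call $y$ a \emph{flow} if, for all $l$ and all
$v\in V_l$,
\begin{equation}\label{eq:flow}
  \mathit{out}(v)+a_l\,\mathit{up}(v)-b_l\,\mathit{down}(v)=
  \begin{cases} c_l&\text{if } v=v_l,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Let $C$ be the largest absolute value of a coefficient of the machine.

\begin{lem}\label{lem:flow}
If a path has an integer flow on some band, then it is successful. Conversely,
for each successful path there is a $K$ such that the path has an integer flow
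with $|y|\le3C+1$ on every $K$-corridor of the same length.
\end{lem}

\begin{proof}
Let $E_l$ be the set of admissible edges between $V_l$ and $V_{l+1}$, and let
$x_l$ be the sum of $y$ over $E_l$. Summing \eqref{eq:flow} over $V_l$ gives
\eqref{eq:rec}. This proves the first assertion.

For the converse, we first build a real flow. Fix a rooted spanning tree of
admissible edges in each layer. For each $j$, use the tree of $V_j$ to send the
amount $c_j/K$ from $v_j$ to the last vertex in $V_j$ of each of the $K$ paths
of the corridor. This puts at most $C$ on each tree edge. Then carry each amount
along the rest of its path. An amount $z$ in layer $l$ is carried unchanged by
an edge inside the layer. On an edge to $V_{l+1}$, it contributes $z/a_l$ to $y$
and arrives as $zb_{l+1}/a_l$. On an edge to $V_{l-1}$, it contributes $-z/b_l$
and arrives as $za_{l-1}/b_l$. So whenever the amount that started in layer $j$
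is in layer $l$, it equals
\[
  \frac{c_j}{K}\prod_{h=j}^{l-1}\frac{b_{h+1}}{a_h}.
\]
By \eqref{eq:rec}, the amounts that reach the end of a path add up to
$a_Lx_L/K=0$. Thus \eqref{eq:flow} holds everywhere. The paths are disjoint, so
for large $K$ they contribute at most $1$ in absolute value to each edge. The
sums over the sets $E_l$ obey the recurrence \eqref{eq:rec}, so they are the
integers $x_l$ of the successful path.

Next we round the values on $E_l$. For each vertex of the tree of $V_l$,
consider the edges of $E_l$ that end in the subtree below that vertex. These
sets form a laminar family, and the tree of $V_{l+1}$ gives a second one. The
incidence matrix of the union of two laminar families is totally unimodular
\cite[Chapter~41]{Sch03}. Hence we can round each value up or down so that the
sum over each of these sets changes by less than $1$. In particular, the integer
$x_l$ does not change.

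After this has been done for all $l$, the error in \eqref{eq:flow} sums to $0$
over each layer, and to at most $2C$ in absolute value over each subtree. It can
therefore be corrected by changing each tree edge by at most $2C$. Now the
values between layers are integers in $[-1,1]$, and the values inside layers are
bounded by $3C+1$. In each layer, \eqref{eq:flow} has become a feasible network
flow problem with integer supplies and capacities. So it has an integer
solution.
\end{proof}

\begin{lem}\label{lem:check}
From an affine machine one can construct an MPA with the following property. It
reaches a state labelled $p$ with behaviour $u$ if and only if some path from
the initial node to the final node has an integer flow with $|y|\le3C+1$ on some
band of $u$.
\end{lem}

\begin{proof}
The automaton follows an arbitrary behaviour and guesses a label, from a finite
set, for each position. The labels delimit at least one zone, and the cells of
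each zone. They give each zone a direction of numbering and each cell an
instruction. At each position they also declare each incident edge either
unused, or used with a given value and a given role in \eqref{eq:flow}.

Say that two zones are \emph{$i$-matched} if they are numbered in opposite
directions, and some set of arches of stack $i$ puts their cells in a bijection
that preserves instructions. These arches do not cross, so the bijection
preserves cell numbers. Thus two zones are $i$-matched exactly when they spell
the same sequence of instructions and are $i$-tied. We impose the following
conditions.
\begin{itemize}
\item Each zone spells a path from the initial node to the final node. Each used
line edge lies inside a zone and is declared correctly at both ends. Equation
\eqref{eq:flow} holds throughout the zones, where unused edges have value $0$
and the positions $v_l$ are the first positions of the cells of the leftmost
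zone.
\item For each $i$: no pending push of stack $i$ declares a used arch. Each used
arch of stack $i$ lies inside a zone or joins two $i$-matched zones. The cell
numbers of its ends differ by at most $1$, and it is declared correctly at both
ends.
\end{itemize}
The first condition is regular. For each $i$, the second is an MSO property that
mentions only the arches of stack $i$, because cell numbers can be compared
through the bijection. By \cite{AM09}, it is checked by a visibly pushdown
automaton that pushes at $\push_i$ and pops at $\pop_i$. The product of these
automata is an MPA. We label its accepting states with $p$.

A band with a suitable flow gives a labelling that meets the conditions.
Conversely, given such a labelling, take the zones that are connected to the
leftmost zone by matchings. They form a band. No used edge leaves this band, and
the used edges inside it are admissible. So the declared values form a flow.
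\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Consider the MPA of Lemma~\ref{lem:check}. If it satisfies $\EF p$ under $\m D$,
then the machine has a successful path, by Lemma~\ref{lem:flow}. Conversely,
suppose that the machine has a successful path of length $L$, and let $K$ be
given by Lemma~\ref{lem:flow}. By Lemma~\ref{lem:corridor}, some $u\in\m D$
contains a $K$-corridor of length $L$. The MPA reaches $p$ with behaviour $u$.
\end{proof}

\section{Reachability games under tame disciplines}

In this section, we show that Theorem~\ref{thm:main} does not extend to the
modal $\mu$-calculus. In a \emph{reachability game}, the states of an MPA are
divided between Eve and Adam, and the owner of the current state chooses the
next transition. Eve wins if a target state is reached.

\begin{thm}\label{thm:game}
There is a constant $k$ such that reachability games are undecidable for
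two-stack MPA all of whose computations from the initial configuration are
$(k,5)$-tame.
\end{thm}

The idea is to compare two words without zipping them. After one letter has been
compared, Eve writes down what she claims to be their common remainder. Adam
then chooses which of the two words is to be compared with this copy. This is
the familiar device of guessing a midpoint and checking only one half.

\medskip
\noindent
{\bf Constructing the game:}
Take an instance of \eqref{eq:pcp}. Identify $a\in A$ with $(a,a)\in B$, so that
$\eta_1$ and $\eta_2$ are the identity on $A^*$. Let $\sharp$ be a new symbol.
In the opening, Eve puts some $x\sharp$ with $x\in R$ on stack $1$, and then
some $y\sharp$ with $y\in A^+$ on stack $2$. Adam chooses $h\in\{1,2\}$. The
play continues in rounds $1,2,\dots$, each of which has three steps.
\begin{enumerate}[(i)]
\item A symbol $a$ is popped from stack $1$. If $a=\sharp$, then stack $2$ is
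popped and the play ends; Eve wins if that symbol is also $\sharp$. Otherwise,
if $\eta_h(a)\ne\epsilon$, then stack $2$ is popped, and the play ends with a
loss for Eve unless that symbol is $\eta_h(a)$.
\item Eve puts a word $z\sharp$ with $z\in A^*$ on both stacks, using the
operations $(\push_1\push_2)^{|z|+1}$.
\item Adam chooses one of the stacks, and $z\sharp$ is popped from it.
\end{enumerate}
Each choice is made together with a push or a pop, so no internal operations are
needed. Theorem~\ref{thm:game} follows from the next two lemmas.

\begin{lem}
Eve wins the game if and only if \eqref{eq:pcp} holds.
\end{lem}

\begin{proof}
At the start of a round, let $x$ and $y$ be the words above the topmost $\sharp$
of the two stacks. It suffices to show that Eve wins from there if and only if
$\eta_h(x)=y$. If the play goes on after step (i), let $x'$ and $y'$ be what
remains of these words. The next round starts from $(x',z)$ or from $(z,y')$, as
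Adam chooses.

Suppose that $\eta_h(x)=y$. Eve plays $z=y'$. Then the equality holds for both
possible pairs. Since $|z|\le|x'|<|x|$, the first word gets shorter in every
round, and Eve wins.

Suppose that $\eta_h(x)\ne y$. Either Eve loses in step (i), or
$\eta_h(x')\ne y'$. In the second case, for every $z$, we have
$\eta_h(x')\ne z$ or $\eta_h(z)\ne y'$. So Adam can preserve the inequality, and
Eve never wins.
\end{proof}

\begin{lem}
All plays are $(k,5)$-tame, for a constant $k$ that does not depend on the
instance.
\end{lem}

\begin{proof}
We first bound the zippers. Fix a position $t$, and call a pop \emph{old} if it
occurs after $t$ and its push does not. Consider the first round that starts
after $t$. Up to the end of this round, the old pops consist of at most four
pops in steps (i) and of one group in a step (iii). After this round, one of the
stacks has a $\sharp$ above all its old symbols, and popping this $\sharp$ ends
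the play. So all later old pops form a second group, on the other stack. Each of
the two groups uses a single stack. It therefore contains at most two pops of a
zipper with this value of $t$, because an odd-numbered arch crosses the next
one. Hence a zipper has at most $8$ arches.

For the tree-width, we use the following observation. Arrange the vertices of a
graph on a line. Suppose that its edges can be divided into a non-crossing
family and a family in which at most $c$ edges pass over any gap between
consecutive vertices. Then the tree-width is less than $3(c+1)$. Indeed, the
line and the first family form an outerplanar graph, which has a tree
decomposition with bags of size at most $3$. For each edge $(v,v')$ of the
second family, add $v$ to all bags that meet $]v,v']$.

Consider a finite play, completed to the end of its last round. Rearrange its
positions by moving each pop of step (iii) to just after the pair
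$\push_1\push_2$ that contains its push. The arches of step (iii) and the line
edges now have length at most $3$, except for one line edge per round, which
passes over that round only. We put all these edges in the second family.

The remaining arches are popped in steps (i). Let $z_r$ be the copy of $z\sharp$
that survives round $r$, and let $z_{-1}$ and $z_0$ be the two words of the
opening. A word is \emph{live} in a round if it is the topmost word of its stack
when the round starts. Two words are live in round $r+1$, and one of them is
$z_r$. The word $z_r$ is live in an interval of rounds $[r+1,e_r]$, and loses at
most one symbol in each of them.

Put the arches of $z_r$ that are popped in rounds $r+1$ and $e_r$ in the second
family. They pass only over rounds in which $z_r$ is pushed or live, so
boundedly many of them pass over any gap. The other arches form the first
family, and we check that they do not cross. This is clear for two arches of the
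same word. Suppose that $z_r$ and $z_{r'}$, with $r<r'$, both have arches in the
first family. Then the live words of round $r'+2$ are $z_{r'}$ and $z_{r'+1}$,
so $e_r\le r'+1$. The arches of $z_r$ in the first family are thus popped no
later than step (i) of round $r'$. This is before $z_{r'}$ is pushed.
\end{proof}

\begin{cor}
There is a hereditary MSO-definable discipline on two stacks under which CTL$^*$
model-checking is decidable, while model-checking one fixed $\mu$-calculus
formula with a single least fixed point is undecidable.
\end{cor}

\begin{proof}
Let $\m D$ be the set of all finite $(k,5)$-tame behaviours on two stacks, with
$k$ as in Theorem~\ref{thm:game}. Erasing operations yields a minor of the graph
and creates no zipper, so $\m D$ is hereditary. It is MSO-definable, because
tree-width at most $k$ is characterized by finitely many excluded minors
\cite{RS04}. So Theorem~\ref{thm:main} applies. On the other hand, $\m D$ does
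not restrict the games of Theorem~\ref{thm:game}. Label the target with $f$, and
label the states of Eve, including the losing dead ends, with $e$. Then Eve wins
if and only if the initial configuration satisfies
$\mu X.\,f\vee(e\wedge\Diamond X)\vee(\neg e\wedge\Box X)$.
\end{proof}

\section{Conclusion}

Among hereditary MSO-definable disciplines, the logics EF, CTL and CTL$^*$ are
decidable for exactly those with bounded tree-width and bounded zippers. For
these disciplines, every CTL$^*$ formula defines an effectively recognizable set
of configurations. The same two conditions do not suffice for reachability
games.

We have not characterized the disciplines with decidable games. It would be
interesting to know whether the repeated copying of Theorem~\ref{thm:game} is
the only further obstruction. We also leave open the frontier for disciplines
that are not hereditary. For these, our results show that tameness together with
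MSO-definability is sufficient, and that bounded tree-width is necessary.

\end{document}
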